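# WHEN A CONDITIONAL GROWTH CHART AT A FIXED LAG DETERMINES THE LAW OF THE GROWTH CURVES

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A conditional growth chart at lag $\delta$ gives the distribution of height at each age, given the growth curve up to $\delta$ years earlier. We ask whether a population for which the chart is exactly right must grow according to the reference law behind the chart. Curves are taken to be recorded continuously and without error. For a nondegenerate time-homogeneous Markov diffusion the answer is negative at every lag. For smooth curves, solving a nonlinear stochastic differential equation of order at least two with regular coefficients, it is positive at short lags under unlimited follow-up. This holds among populations with the same initial law whose drift and variance rates differ from the reference by at most a given bound. Under finite follow-up, these differences decay geometrically with the distance from the last age. For Gaussian moving average references, and populations with continuous innovations and polynomially bounded second moments, we find necessary and sufficient conditions in terms of the zeros of two Laplace transforms. In this Gaussian setting one lag never suffices under finite follow-up, whereas two generic lags $\delta_1,\delta_2$ determine the law until $2(\delta_1+\delta_2)$ years before follow-up ends.

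**KEY WORDS:** Conditional Reference Chart, Functional Data Analysis, Identifiability, Martingale Problem, Mean-Periodic Function, Multi-Step Forecast.

## 1. Introduction

Conditional reference charts judge the height of a child in the light of the child's own earlier growth (Cole, 1994; Wei and He, 2006). Chen and Müller (2012) treat the whole growth history as a functional covariate. In their analysis of the Berkeley data, height at age $s$ is compared with its conditional quantiles given the curve on $[0,s-\delta]$, for a fixed lag $\delta$, which they take to be one year. Such a chart shows only one of the many conditional distributions of the growth process. This raises the question of what it leaves out. If the chart is exactly right for some population, at every age and for every history, does that population grow like the reference population?

For one-step forecasts in discrete time the answer is trivially yes, since the conditional distributions multiply to the joint distribution. This underlies forecast evaluation by probability integral transforms (Rosenblatt, 1952; Diebold *et al.*, 1998). Multi-step transforms are known to be serially dependent, and calibration tests allow for this (Knüppel, 2015). Weaker notions of calibration are known not to imply correct conditional distributions (Gneiting *et al.*, 2007; Gneiting and Resin, 2023). Our question begins where these end: the conditional distributions at lag $\delta$ are all correct, but in continuous time there is no single step from which to build the joint law.

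The closest earlier work that we know concerns aliasing. Phillips (1973) and Hansen and Sargent (1983) ask whether discretely sampled data identify a stationary continuous-time model. Hansen and Scheinkman (1995) show that one transition operator identifies a reversible stationary Markov process within that class. There, the competing model belongs to the same time-homogeneous family. A population under screening need not do so, and we allow it to be age-dependent, non-Markov and non-Gaussian.

We find that the answer depends on smoothness. If height is itself a time-homogeneous Markov diffusion, every lag leaves a blind spot. If the curves are differentiable, as growth curves are usually taken to be, the conditional mean and variance at one short lag force the dynamics (Theorem 1). For Gaussian references we give exact criteria (Theorems 2 and 3).

Three ideas are borrowed. That stable roots of a forward-looking equation create multiple solutions is familiar from linear rational expectations models (Blanchard and Kahn, 1980; Whiteman, 1983). The contraction behind Theorem 1 adapts the Eneström–Kakeya argument, whose integral form is due to Pólya (1918). Our auxiliary lemma belongs to the theory of mean-periodic functions (Schwartz, 1947), and its second part is akin to the theorems of Fine and Wilf (1965) and Berenstein and Gay (1986).

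Section 2 formulates the problem and treats Markov references. Smooth references are studied in Section 3 and Gaussian references in Section 4. Section 5 contains examples and Section 6 a discussion. Proofs are collected in the Appendix.

## 2. Conditional Charts at a Fixed Lag

Let $X$ be the reference process, followed up to age $T\le\infty$. Its chart at lag $\delta>0$ is

$$F_\delta(y\mid X_{[0,t]})=P(X(t+\delta)\le y\mid X_{[0,t]}).$$

In each model below, the chart is given by a formula that can also be evaluated on the curves of another population $X^*$. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $X^*_{[0,t]}$; in Section 3 it also includes the initial derivatives. We say that $X^*$ *conforms at lag* $\delta$ if, for all $y$ and all $0\le t\le T-\delta$,

$$P(X^*(t+\delta)\le y\mid\mathcal F_t)=F_\delta(y\mid X^*_{[0,t]})\quad\text{a.s.}\tag{1}$$

If the chart is continuous in $y$, the centile scores of a conforming child at ages at least $\delta$ apart are independent and uniform. No screening rule based on such scores can then tell $X^*$ from $X$. Property (1) is preserved by strictly increasing age-specific transformations of height, so $X$ may be read as a standardized height.

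The following elementary construction shows that (1) can hold for the wrong law.

**Proposition 1.** *Let $X$ be a time-homogeneous Markov process on $[0,\infty)$, with charts given by its transition function. For $0<\epsilon<1$ put $\phi(t)=t+(\epsilon\delta/2\pi)\sin(2\pi t/\delta)$. Then $X^*(t)=X(\phi(t))$ conforms at all lags $\delta,2\delta,\ldots$*

Indeed, $\phi$ is increasing, $\phi(t+k\delta)=\phi(t)+k\delta$, and the history of $X^*$ at $t$ is that of $X$ at $\phi(t)$.

If $dX=b(X)dt+\sigma(X)dW$ with $\sigma$ nowhere zero, the drift and variance rates of $X^*$ are those of the reference multiplied by $1+\epsilon\cos(2\pi t/\delta)$. The two laws differ, and the modulation never fades. Thus a seasonal change of tempo is invisible to a yearly chart.

## 3. Smooth Reference Curves

Now let the randomness enter through a derivative of the curve, as in the models of Taylor *et al.* (1994) and Zhu *et al.* (2011). Fix $p\ge2$. Write $S=(X,X',\dots,X^{(p-1)})$ for the state and $V=X^{(p-1)}$ for its last coordinate, and suppose that

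$$dV(t)=b(t,S(t))\,dt+\sigma(t,S(t))\,dW(t),\tag{2}$$

where $W$ is Brownian motion. The state is a function of the growth history. The chart is the transition distribution of the first coordinate, evaluated at the current state. We use two conditions.

(A.1) The functions $b(t,x)$ and $\sigma(t,x)$ are infinitely differentiable in $x$ and, with their $x$-derivatives, continuous in $(t,x)$. The functions $\sigma$ and $b(t,0)$ are bounded, as is each $x$-derivative of positive order of $b$ and $\sigma$.

This permits nonlinear and age-dependent dynamics, and hence non-Gaussian charts.

(A.2) The population has $p-1$ continuous derivatives. Its state $S^*$ satisfies $E|S^*(0)|^2<\infty$, and its last coordinate obeys

$$dV^*=\{b(t,S^*)+\beta_t\}\,dt+dM,\qquad d\langle M\rangle=\{\sigma^2(t,S^*)+\alpha_t\}\,dt.$$

Here $M$ is a continuous $(\mathcal F_t)$-martingale, and $\alpha,\beta$ are predictable with $|\alpha_t|,|\beta_t|\le K$.

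The deviations $\alpha$ and $\beta$ may depend on age and on the entire past, and $K$ need not be small.

**Theorem 1.** *Let $p\ge2$, assume (A.1), and fix $K>0$ and $\kappa\in(1/p,1)$. There is a $\delta_0>0$, depending only on $p$, $K$, $\kappa$ and the bounds in (A.1), with the following property. If a population satisfying (A.2) conforms at one lag $\delta\le\delta_0$ and $T<\infty$, then for almost every $t\le T$,*

$$\max(|\alpha_t|,|\beta_t|)\le K\,\kappa^{\lfloor(T-t)/\delta\rfloor}\quad\text{a.s.}$$

*If $T=\infty$, then $\alpha=\beta=0$ almost everywhere, and $X^*$ has the law of (2) started from the distribution of $S^*(0)$. Only the conditional mean and variance in (1) are needed.*

For smooth curves, whatever escapes the chart is therefore concentrated in the last few lags of follow-up. Proposition 1, with $b$ bounded and $\sigma$ bounded away from zero, shows that the theorem fails for $p=1$ at every lag. Section 5 shows that the restriction to short lags cannot be dropped, and that the decay is in general no faster than geometric.

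## 4. Gaussian Reference Curves

For Gaussian references we can treat all lags and dispense with (A.2). Let

$$X(s)=\int_0^s h(s-u)\,dW(u),\tag{3}$$

so that $h(u)$ is the effect of a disturbance $u$ years after it occurs. Let $D$ be a nonempty set of lags.

(A.3) The function $h$ is locally absolutely continuous on $[0,\infty)$, vanishes identically on no interval $[0,\epsilon]$, and satisfies $h(\delta)\ne0$ for $\delta\in D$.

(A.4) The population is $X^*(s)=\int_0^sh(s-u)\,dZ(u)$, where $Z$ is a continuous process with $Z(0)=0$, and $EZ(t)^2$ is bounded by a polynomial in $t$.

Integrals against $Z$ are defined by integration by parts. Neither Gaussianity nor a semimartingale property is assumed. For $h(u)=u$, for example, $Z$ is simply the velocity of the curve.

By Titchmarsh's convolution theorem, the continuous map $Z_{[0,t]}\mapsto X^*_{[0,t]}$ is injective. It therefore has a Borel inverse on its range, and the two processes have the same history. The chart is the normal distribution with mean $\int_0^th(t+\delta-u)\,dZ(u)$ and variance $v_\delta=\int_0^\delta h^2$. It has the probit form of the time-varying model of Chen and Müller (2012), with a general linear functional of the history. Conformity at lag $\delta$ means that

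$$e_\delta(t)=\int_t^{t+\delta}h(t+\delta-u)\,dZ(u)\quad\text{is }N(0,v_\delta)\text{ and independent of }\mathcal F_t.\tag{4}$$

Define the entire functions

$$H_\delta(z)=\int_0^\delta h(u)e^{-zu}\,du,\qquad G_\delta(z)=\int_0^\delta h(u)^2e^{-zu}\,du.$$

**Theorem 2.** *Assume (A.3) and let $T=\infty$. The following are equivalent.*

*(a) Every population satisfying (A.4) that conforms at all lags in $D$ has the law of $X$.*

*(b) The functions $H_\delta$, $\delta\in D$, have no common zero with $\operatorname{Re}z\le0$, and neither have the functions $G_\delta$, $\delta\in D$.*

*Under (b), agreement of the conditional means and variances suffices in (a).*

**Corollary 1.** *In Theorem 2 let $D=\{\delta\}$. Statement (a) holds if $h$ is nonnegative and strictly increasing on $[0,\delta]$. It fails if $|h(0)|>|h(\delta)|$.*

One chart is thus enough when the effect of a disturbance builds up throughout the lag. It is not enough when the effect has faded below its initial size. A zero of $H_\delta$ in the open left half-plane even produces a lasting discrepancy.

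**Proposition 2.** *Assume (A.3), $h\in L^2(0,\infty)$, and $H_\delta(z)=0$ for some $z$ with $\operatorname{Re}z<0$. Then some Gaussian population satisfying (A.4) conforms at lag $\delta$ for all ages and is asymptotically stationary, with a limiting autocorrelation function different from that of $X$.*

Under finite follow-up the location of the zeros no longer matters, and a second lag becomes essential.

**Theorem 3.** *Assume (A.3) and let $T<\infty$.*

*(a) For any single lag $\delta$, some Gaussian population satisfying (A.4) conforms at lag $\delta$ but differs in law from $X$ on every interval $[0,t]$, $t>0$.*

*(b) Let $D=\{\delta_1,\delta_2\}$, $\Delta=\delta_1+\delta_2$ and $T>2\Delta$. Every population satisfying (A.4) that conforms at both lags has the law of $X$ on $[0,T-2\Delta]$ if and only if $H_{\delta_1},H_{\delta_2}$ have no common complex zero and $G_{\delta_1},G_{\delta_2}$ have no common complex zero.*

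*(c) Given $\delta_1$, the condition on zeros in (b) holds for all but countably many $\delta_2$ with $h(\delta_2)\ne0$.*

## 5. Examples

For the Ornstein–Uhlenbeck kernel $h(u)=e^{-\lambda u}$, $\lambda\ge0$, the zeros of $H_\delta$ and $G_\delta$ are $-\lambda+2\pi ik/\delta$ and $-2\lambda+2\pi ik/\delta$, for integers $k\ne0$. No single lag determines the law. Two lags satisfy the conditions of Theorems 2 and 3 exactly when their ratio is irrational.

For $h(u)=u^\nu$ with $\nu>0$, every single lag determines the law under unlimited follow-up, by Corollary 1. For the Matérn kernel $h(u)=u^\nu e^{-\lambda u}$ with $\nu,\lambda>0$, every lag $\delta\le\nu/\lambda$ does so. Any positive $\nu$ therefore behaves differently from the Markov case $\nu=0$.

The kernel $h(u)=ue^{-\lambda u}$ corresponds to (2) with $p=2$, $b=-\lambda^2x_1-2\lambda x_2$ and $\sigma=1$. Let $r_j$ be the smallest real part of a nonzero root of

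$$e^w=\sum_{i=0}^jw^i/i!.$$

Substituting $w=(z+j\lambda)\delta$, with $j=1$ for $H_\delta$ and $j=2$ for $G_\delta$, Theorem 2 shows that one lag determines the law if and only if

$$\lambda\delta<\min(r_1,r_2/2).$$

Numerically, $r_1\approx2.09$ and $r_2\approx3.84$. The lag may thus be almost twice the time $1/\lambda$ at which a disturbance has its peak effect. Beyond the threshold, the conforming populations constructed in the proof of Theorem 2 satisfy (A.2), so Theorem 1 does require a short lag.

Finally take $p=2$, $b=0$ and $\sigma=1$. Let $w\ne0$ solve $e^w=1+w$; then $\operatorname{Re}w>0$ by the proof of Corollary 1. The population with $\alpha=0$ and $\beta_t=K\operatorname{Re}e^{w(t-T)/\delta}$ conforms on $[0,T]$. The envelope of its deviation shrinks by the fixed factor $e^{-\operatorname{Re}w}$ per lag, so the geometric form of the bound in Theorem 1 cannot be improved.

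## 6. Discussion

The lag of a conditional chart decides which departures from normal growth the chart can reveal. In the Gaussian model it should be short relative to the time over which disturbances accumulate. Once catch-up growth dominates within the lag, there are populations with different dynamics for which the chart is perfectly calibrated. A second chart at a generic lag removes this ambiguity.

These are identification results for exact, continuous records. We have not treated the sparse and noisy measurements considered by Chen and Müller (2012), nor the effect of estimating the chart. In particular, Theorem 3 says nothing about stability, which matters because the lags used in practice are commensurable. Populations whose innovations jump are excluded throughout. We do not know whether $\delta_0$ in Theorem 1 can be chosen independently of $K$, or whether the margin $2\Delta$ in Theorem 3 can be reduced.

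## Appendix: Auxiliary results and proofs

We use three standard facts.

(F.1) Let $P_{u,r}$ be the transition operators of the state in (2), under (A.1), with $0\le r-u\le1$. If the derivatives of $f$ of orders $1,\dots,l$ are continuous and bounded by $B$, those of $P_{u,r}f$ are jointly continuous and bounded by $C_lB$. For smooth $f$ with polynomially bounded derivatives, $(u,x)\mapsto P_{u,s}f(x)$ is a classical solution of the backward Kolmogorov equation (Friedman, 1975, Chapter 5).

(F.2) For nonzero compactly supported distributions on $\mathbb R$, the convex hull of the support of a convolution is the sum of the convex hulls of the supports (Hörmander, 1990, Theorem 4.3.3).

(F.3) If a quotient of entire functions of exponential type is entire, it is of exponential type (Levin, 1996). If it also grows at most polynomially on a vertical line, it is the Laplace transform of a compactly supported distribution, by the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems (Hörmander, 1990, Theorem 7.3.1).

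**Lemma.** *Let $k$ satisfy (A.3). Put $k_\delta=k1_{[0,\delta]}$ and let $\hat k_\delta$ be its Laplace transform. Let $\theta$ be continuous on $[0,T]$, with $\theta(0)=0$ and*

$$\int_t^{t+\delta}k(t+\delta-u)\,d\theta(u)=0,\qquad 0\le t\le T-\delta,\quad\delta\in D.\tag{5}$$

*Then $\theta=0$ in each of the following cases.*

*(i) $T=\infty$, $\theta$ grows at most polynomially, and the $\hat k_\delta$, $\delta\in D$, have no common zero with $\operatorname{Re}z\le0$.*

*(ii) $D=\{\delta_1,\delta_2\}$, $\delta_1+\delta_2\le T<\infty$, and $\hat k_{\delta_1},\hat k_{\delta_2}$ have no common zero.*

### Proof of the Lemma.

Extend $\theta$ by zero to the left of $0$ and, in case (ii), as a constant to the right of $T$. Let $\theta'$ be its distributional derivative. The convolution $k_\delta*\theta'$ is a continuous function. By (5), it agrees on $(-\infty,T]$ with a function $y_\delta$ supported in $[0,\delta]$. We first show that $R=\hat y_\delta/\hat k_\delta$ is entire.

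In case (i), $\hat y_\delta(z)=\hat k_\delta(z)\,z\hat\theta(z)$ for $\operatorname{Re}z>0$. So the meromorphic function $R$ does not depend on $\delta$ and has no pole with $\operatorname{Re}z>0$. Any other pole would be a common zero of the $\hat k_\delta$ with $\operatorname{Re}z\le0$.

In case (ii), index by $i=1,2$ and write $k_i*\theta'=y_i+\tilde y_i$, with $\tilde y_i$ supported in $[T,T+\delta_i]$. Then

$$k_2*y_1-k_1*y_2=k_1*\tilde y_2-k_2*\tilde y_1.$$

Both sides are continuous. The left side is supported in $[0,\delta_1+\delta_2]$ and the right side in $[T,\infty)$, so both vanish. Hence $\hat y_1/\hat k_1=\hat y_2/\hat k_2$, and a pole would be a common zero.

Now fix $\delta\in D$. Integration by parts gives

$$ze^{z\delta}\hat k_\delta(z)=-k(\delta)+k(0)e^{z\delta}+\int_0^\delta k'(u)e^{z(\delta-u)}\,du.\tag{6}$$

On a half-plane $\operatorname{Re}z\le-c$ with $c$ large, the right side has modulus at least $|k(\delta)|/2$, and $e^{z\delta}\hat y_\delta(z)$ is bounded. Hence $|R(z)|\le C|z|$ there. By (F.3), $y_\delta=k_\delta*\eta$ for a compactly supported distribution $\eta$.

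The support of $k_\delta$ has convex hull $[0,\delta]$, so (F.2) forces $\eta$ to be supported in $\{0\}$. Stop $\theta$ at any finite $T'\le T$. Then $k_\delta*(\theta'-\eta)$ vanishes on $(-\infty,T')$, and by (F.2) so does $\theta'-\eta$. Thus $\theta$ is constant on $(0,T')$, and it is zero by continuity. ∎

### Proof of Theorem 1.

Put $n=p-1\ge1$ and $\tau=s-u\in[0,1]$. A subscript $v$ denotes differentiation in the last coordinate of $x$, and a dot denotes differentiation in $s$. Constants $C$ depend only on $p$, $K$ and the bounds in (A.1). We call a function $O_j$ if it is bounded by $C\tau^j$ and its $s$-derivative is bounded by $C\tau^{j-1}$.

*Step 1: the reference moments.* Let $m(u,s,x)$ and $w(u,s,x)$ be the mean and variance of $X(s)$ given $S(u)=x$. Taylor's formula and the Itô isometry give

$$m=\sum_{i=0}^nx_{i+1}\frac{\tau^i}{i!}+\int_u^s\frac{(s-r)^n}{n!}P_{u,r}[b(r,\cdot)](x)\,dr,\qquad w=\int_u^sP_{u,r}\big[\sigma^2(r,\cdot)\,m_v^2(r,s,\cdot)\big](x)\,dr.$$

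By (F.1), the first two $x$-derivatives of $m_v$ are $O_{n+1}$, and

$$m_v=\tau^n/n!+O_{n+1},\qquad m_{vv}=O_{n+1},\qquad w_v,\ w_{vv}=O_{2n+1}.\tag{7}$$

The functions $m$, $\dot m$ and $m^2+w$ are the conditional means of $X(s)$, $X'(s)$ and $X(s)^2$. All three solve the backward equation.

*Step 2: conformity.* From now on evaluate these functions at $x=S^*(u)$, writing $m(u,s)$ and so on. By (A.2) and Gronwall's inequality, $E|S^*(u)|^2$ is locally bounded. For a solution $f$ of the backward equation, Itô's formula gives

$$df=(f_v\beta_u+\tfrac12f_{vv}\alpha_u)\,du+f_v\,dM.\tag{8}$$

For our three functions, $f_v$ has at most linear growth, so the last term is a martingale. The drifts for $f=m$ and $f=m^2+w$ are

$$g=m_v\beta_u+\tfrac12m_{vv}\alpha_u,\qquad q=2mg+w_v\beta_u+(m_v^2+\tfrac12w_{vv})\alpha_u.$$

For a random function $\rho(u,s)$ define

$$I_t[\rho]=\int_t^{t+\delta}\rho(u,t+\delta)\,du,\qquad J_t[\rho]=\rho(t,t+\delta)-\int_t^{t+\delta}\dot\rho(u,t+\delta)\,du.$$

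By (8), agreement of the first two conditional moments says that $E(I_t[\rho]\mid\mathcal F_t)=0$ for $\rho=g$ and $\rho=q$.

Both $g$ and $q$ vanish at $u=s$, because $n\ge1$. Fubini's theorem therefore gives $I_r[\rho]-I_{r'}[\rho]=\int_r^{r'}J_t[\rho]\,dt$. It follows that

$$E\int_r^{r'}1_A\,J_t[\rho]\,dt=0\qquad\text{for }A\in\mathcal F_r,\quad r<r'\le T-\delta.$$

The sets $(r,r']\times A$ generate the predictable $\sigma$-field, and $\mathcal F_{t-}=\mathcal F_t$ since the paths are continuous. Thus, for almost every $t\le T-\delta$,

$$E(I_t[\rho]\mid\mathcal F_t)=E(J_t[\rho]\mid\mathcal F_t)=0\tag{9}$$

for $\rho=g$ and $\rho=q$.

Fix such a $t$ and put $\tilde q(u,s)=q(u,s)-2m(t,s)g(u,s)$. With $s=t+\delta$, we have

$$I_t[m(t,\cdot)g]=m(t,s)I_t[g],\qquad J_t[m(t,\cdot)g]=m(t,s)J_t[g]-\dot m(t,s)I_t[g].$$

The coefficients are $\mathcal F_t$-measurable, so (9) also holds for $\rho=\tilde q$.

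*Step 3: a contraction.* Let $\Gamma(t_0)$ be the essential supremum of $\max(|\alpha|,|\beta|)$ over $[0,t_0]\times\Omega$. Fix $t_0\le T-\delta$, put $\Gamma=\Gamma(t_0+\delta)$, and consider almost every $t\le t_0$.

Suppose that $\rho=\tau^j\gamma_u+R$ satisfies (9), where $j\ge1$ and $\gamma$ is $\alpha$ or $\beta$. Suppose also that, at $s=t+\delta$, for $u=t$ and almost every $u\in[t,s]$,

$$E(|R|\mid\mathcal F_t)\le\epsilon\delta^j\Gamma,\qquad E(|\dot R|\mid\mathcal F_t)\le\epsilon\delta^{j-1}\Gamma.\tag{10}$$

Apply $J_t+(j/\delta)I_t$ to the main term. With $\tau=t+\delta-u$, the result is

$$\delta^j\gamma_t-\int_t^{t+\delta}j\tau^{j-1}(1-\tau/\delta)\,\gamma_u\,du.$$

The kernel is nonnegative and has integral $\delta^j/(j+1)$. By (10), the remainder $R$ contributes at most $(j+2)\epsilon\delta^j\Gamma$ to the conditional expectation. Hence (9) yields

$$|\gamma_t|\le\{(j+1)^{-1}+(j+2)\epsilon\}\,\Gamma.\tag{11}$$

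First take $\rho=n!\,g$. By (7), condition (10) holds with $j=n$, $\gamma=\beta$ and $\epsilon=C\delta$.

Next take $\rho=(n!)^2\tilde q$, with $j=2n$ and $\gamma=\alpha$. We have

$$\tilde q=(m_v^2+\tfrac12w_{vv})\alpha_u+w_v\beta_u+2\{m(u,s)-m(t,s)\}\,g.$$

By (7), the first two terms equal $\tau^{2n}\alpha_u/(n!)^2$ up to a remainder that satisfies (10) with $\epsilon=C\delta$. For the third term, $|g|\le C\delta^n\Gamma$ and $|\dot g|\le C\delta^{n-1}\Gamma$. Applying (8) to $m$ and $\dot m$, and using (7) and the Itô isometry, gives

$$E(|m(u,s)-m(t,s)|\mid\mathcal F_t)\le C\delta^{n+1/2},\qquad E(|\dot m(u,s)-\dot m(t,s)|\mid\mathcal F_t)\le C\delta^{n-1/2}.$$

So (10) holds with $\epsilon=C\delta^{1/2}$.

Combining the two cases of (11), we obtain

$$\Gamma(t_0)\le(p^{-1}+C\delta^{1/2})\,\Gamma(t_0+\delta).$$

Choose $\delta_0\le1$ so that the factor is at most $\kappa$, and iterate from $\Gamma\le K$. This proves the bound for finite $T$, and shows that $\Gamma\equiv0$ for $T=\infty$. In the latter case $S^*$ solves the martingale problem of (2). Its solution is unique for a given initial law, because the coefficients are Lipschitz (Karatzas and Shreve, 1991, Chapter 5). ∎

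### Proof of Theorem 2.

Assume (b), and let the conditional means and variances in (4) be correct. For $r\ge0$ and $A\in\mathcal F_r$, put

$$\theta(u)=E[1_A\{Z(r+u)-Z(r)\}].$$

By (A.4) and uniform integrability, $\theta$ is continuous and of polynomial growth. Since $E[1_Ae_\delta(r+t)]=0$ for $t\ge0$, Fubini's theorem gives (5) with $k=h$. By the Lemma, $\theta=0$. Hence $Z$ is a continuous square integrable martingale.

The integral in (4) is now an Itô integral. With $N(t)=\langle Z\rangle(t)-t$, the variance condition becomes

$$E\Big(\int_t^{t+\delta}h(t+\delta-u)^2\,dN(u)\ \Big|\ \mathcal F_t\Big)=0.$$

As $E\langle Z\rangle(t)=EZ(t)^2$, the same argument applies to $N$, with $k=h^2$. So $N$ is a continuous martingale of finite variation, and $N=0$. By Lévy's characterization, $Z$ is Brownian motion, which proves (a).

Conversely, note that

$$\int_t^{t+\delta}h(t+\delta-u)e^{zu}\,du=e^{z(t+\delta)}H_\delta(z),$$

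and likewise for $h^2$ and $G_\delta$. If $z$ is a common zero of the $H_\delta$, or of the $G_\delta$, define respectively

$$dZ=dW+\epsilon\operatorname{Re}e^{zu}\,du\qquad\text{or}\qquad dZ=(1+\epsilon\operatorname{Re}e^{zu})^{1/2}\,dW.\tag{12}$$

For $\operatorname{Re}z\le0$ and $0<\epsilon<1$, both processes satisfy (A.4) and have independent Gaussian increments. In both cases (4) holds. Neither process is Brownian motion on any interval $[0,t]$. Since $Z_{[0,t]}\mapsto X^*_{[0,t]}$ is injective, $X^*$ differs in law from $X$ on each such interval. ∎

### Proof of Theorem 3.

For finite $T$, construction (12) works for every complex $z$, once $\epsilon$ is small enough. This proves necessity in (b).

It also proves (a), because $H_\delta$ always has a zero. Otherwise Hadamard's theorem would give $H_\delta(z)=ce^{az}$ with $c\ne0$, and this function does not tend to zero in both directions along the imaginary axis, as $H_\delta$ does.

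For sufficiency in (b), repeat the proof of Theorem 2 using case (ii) of the Lemma. The first step applies for $r\le T-\Delta$, and shows that $Z$ is a martingale on $[0,T-\Delta]$. The second step, carried out on that interval, applies for $r\le T-2\Delta$. It gives $N=0$ on $[0,T-2\Delta]$.

For (c), the function $H_{\delta_1}$ has countably many zeros. For each zero $z$, the function $\delta\mapsto H_\delta(z)$ has derivative $h(\delta)e^{-z\delta}$, so its zeros in the open set $\{h\ne0\}$ are isolated. The same argument applies to $G$. ∎

### Proof of Corollary 1.

Suppose that $h$ is nonnegative and strictly increasing, and let $k$ be $h$ or $h^2$. For $\operatorname{Re}z\le0$ and $z\ne0$, the last two terms of (6) have total modulus strictly less than $k(0)+\int_0^\delta k'=k(\delta)$. The inequality is strict because the measure $k'(u)\,du$ has support $[0,\delta]$, on which $e^{z(\delta-u)}$ is not a constant of modulus one. Also $\hat k_\delta(0)>0$. So (b) of Theorem 2 holds.

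Now suppose that $|h(0)|>|h(\delta)|$. Apply (6) with $k=h$ at the points $z+2\pi il/\delta$, and let the integer $l$ tend to infinity. By the Riemann–Lebesgue lemma, the right side converges locally uniformly to $h(0)e^{z\delta}-h(\delta)$. This limit has a zero with negative real part. By Hurwitz's theorem, so does $H_\delta$. ∎

### Proof of Proposition 2.

Put $\xi(u)=\operatorname{Re}e^{zu}$ and

$$dZ(t)=c\Big\{dW(t)+\Big(\int_0^t\xi(t-u)\,dW(u)\Big)dt\Big\}.$$

Then (A.4) holds, and $X^*$ has the form (3) with kernel $h^*=c(h+h*\xi)\in L^2(0,\infty)$.

The coefficient of $dW(u)$ in $e_\delta(t)$, for $u\le t$, is $c\operatorname{Re}\{e^{z(t+\delta-u)}H_\delta(z)\}=0$. Therefore

$$e_\delta(t)=\int_t^{t+\delta}h^*(t+\delta-u)\,dW(u),$$

which is independent of $\mathcal F_t$. The function $h+h*\xi$ does not vanish identically on $[0,\delta]$, by uniqueness for Volterra equations. So $c$ can be chosen to make the variance equal to $v_\delta$, and (4) holds.

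The limiting spectral density of $X^*$ is that of $X$ multiplied by $c^2|1+\hat\xi(i\omega)|^2$. This factor is real analytic in $\omega$ and tends to $c^2$ at infinity. It exceeds $c^2$ at $\omega=0$, where $\hat\xi(0)=-\operatorname{Re}z/|z|^2>0$. It is therefore constant on no set of positive measure, and the two autocorrelation functions differ. ∎

## References

Berenstein, C. A. and Gay, R. (1986) A local version of the two-circles theorem. *Israel Journal of Mathematics*, **55**, 267–288.

Blanchard, O. J. and Kahn, C. M. (1980) The solution of linear difference models under rational expectations. *Econometrica*, **48**, 1305–1311.

Chen, K. and Müller, H.-G. (2012) Conditional quantile analysis when covariates are functions, with application to growth data. *Journal of the Royal Statistical Society: Series B*, **74**, 67–89.

Cole, T. J. (1994) Growth charts for both cross-sectional and longitudinal data. *Statistics in Medicine*, **13**, 2477–2492.

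Diebold, F. X., Gunther, T. A. and Tay, A. S. (1998) Evaluating density forecasts with applications to financial risk management. *International Economic Review*, **39**, 863–883.

Fine, N. J. and Wilf, H. S. (1965) Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, **16**, 109–114.

Friedman, A. (1975) *Stochastic Differential Equations and Applications*, vol. 1. Academic Press.

Gneiting, T., Balabdaoui, F. and Raftery, A. E. (2007) Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society: Series B*, **69**, 243–268.

Gneiting, T. and Resin, J. (2023) Regression diagnostics meets forecast evaluation: conditional calibration, reliability diagrams, and coefficient of determination. *Electronic Journal of Statistics*, **17**, 3226–3286.

Hansen, L. P. and Sargent, T. J. (1983) The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, **51**, 377–387.

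Hansen, L. P. and Scheinkman, J. A. (1995) Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*, **63**, 767–804.

Hörmander, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd edn. Springer.

Karatzas, I. and Shreve, S. E. (1991) *Brownian Motion and Stochastic Calculus*, 2nd edn. Springer.

Knüppel, M. (2015) Evaluating the calibration of multi-step-ahead density forecasts using raw moments. *Journal of Business & Economic Statistics*, **33**, 270–281.

Levin, B. Ya. (1996) *Lectures on Entire Functions*. American Mathematical Society.

Phillips, P. C. B. (1973) The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, **1**, 351–362.

Pólya, G. (1918) Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift*, **2**, 352–383.

Rosenblatt, M. (1952) Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, **23**, 470–472.

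Schwartz, L. (1947) Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics*, **48**, 857–929.

Taylor, J. M. G., Cumberland, W. G. and Sy, J. P. (1994) A stochastic model for analysis of longitudinal AIDS data. *Journal of the American Statistical Association*, **89**, 727–736.

Wei, Y. and He, X. (2006) Conditional growth charts. *The Annals of Statistics*, **34**, 2069–2097.

Whiteman, C. H. (1983) *Linear Rational Expectations Models: A User's Guide*. University of Minnesota Press.

Zhu, B., Song, P. X.-K. and Taylor, J. M. G. (2011) Stochastic functional data analysis: a diffusion model-based approach. *Biometrics*, **67**, 1295–1304.
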